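# Deepest functions for integrated depths of higher order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the $J$th order $k$th moment integrated halfspace depth has a deepest function. For every distribution on $L^2([0,1])$, every order $J$ and every $1\le |k|<\infty$, the depth attains its maximum in $L^2([0,1])$, although in general it is neither quasi-concave nor weakly upper semicontinuous. Any sequence of functions whose depths tend to the maximum approaches the set of deepest functions in measure. Sample deepest functions approach that set almost surely in the $L^2$-norm, without moment, continuity or symmetry assumptions. The space $L^2([0,1])$ cannot be replaced by the continuous functions: for $J=2$ and each such $k$, there are four infinitely differentiable curves whose only deepest function is a step function. The main tool is a purification theorem for non-convex, nonlocal integral functionals whose integrands penalize jumps between nearby time points.

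*Keywords:* consistency; data depth; functional data analysis; functional median; integrated depths; Young measures

## 1. Introduction

In this paper, we study the functions that maximize an integrated depth of higher order. One of the basic uses of a depth is to define a median. In $\mathbb R^d$, the halfspace depth $D$ of Tukey [19] is upper semicontinuous and vanishes at infinity, so a deepest point exists for every distribution (Donoho and Gasko [3]). In a function space, bounded sets are not compact and this argument is lost.

Fraiman and Muniz [5] defined the depth of a function by averaging the univariate depths of its values. In order to account for shape, Nagy, Gijbels and Hlubinka [15] averaged the depths of $J$ values taken jointly. Nagy et al. [17] replaced the average by a moment and obtained the $J$th order $k$th moment integrated depth

$$
FD_J^k(x;P)=\Big(\int_{[0,1]^J}\big(D(x(\mathbf t);P_{\mathbf t})+1/2\big)^k\,d\mathbf t\Big)^{1/k}-1/2 . \tag{1.1}
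$$

Here $x(\mathbf t)=(x(t_1),\dots,x(t_J))$, and $P_{\mathbf t}$ is the law of $X(\mathbf t)$ for $X\sim P$. They proved that the sample version of (1.1) is uniformly consistent for every $P$. They also proposed a bootstrap test of symmetry that is centered at the deepest function of the sample, but only for $J=1$. This raises a question that seems not to have been considered. *Is there a deepest function when $J\ge2$, and can it be estimated?*

For $J=1$, the values of $x$ at different times do not interact, and the pointwise median is deepest. This case, including consistency of the median, is treated in Chakraborty and Chaudhuri [2] and Nagy et al. [16]. For the band and half-region depths, López-Pintado and Romo [11, 12] prove consistency of the deepest curve under the assumption that it is unique and lies, together with its sample versions, in a fixed equicontinuous set. For $J\ge2$, a center of symmetry of $P$ is deepest if there is one [17, Section 5]. Beyond such cases, in which one function maximizes all marginal depths at once, we know of no existence result, even for empirical measures.

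There is reason to expect a negative answer. For $J\ge 2$, maximizing (1.1) is a nonlocal variational problem. The direct method for such problems requires weak semicontinuity, which amounts to a form of separate convexity of the integrand (Pedregal [18], Elbau [4], Bellido and Mora-Corral [1]). The depth (1.1) is not weakly upper semicontinuous. Without that property, optimizing sequences may oscillate faster and faster, and the optimum need not be attained. See Kreisbeck and Zappale [8] on the relaxation of such problems.

We show that the answer is nevertheless positive for every $P$, every $J$ and every $1\le|k|<\infty$. A deepest function exists and is square integrable. Its values stay within a central quantile band of the data, and sample deepest functions are universally consistent in $L^2([0,1])$. The reason is that a random function takes similar values at most pairs of nearby times. We prove that this property alone prevents any gain from oscillation.

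The paper is organized as follows. Section 2 gives an example in which the deepest function of smooth curves has a jump. Section 3 states the results on existence, stability and consistency. Section 4 presents the variational theorem on which they rest, and Section 5 discusses extensions. The proofs are in the Appendix.

## 2. Motivating example

The pointwise median of finitely many continuous curves is continuous. One might hope that a depth designed to account for shape has a deepest function at least as regular. Compactness could then be obtained from the smoothness of the data. The following example shows that this is not so.

Let $f:[0,1]\to[-1,1]$ be infinitely differentiable and strictly increasing, and let $f$ and all its derivatives vanish at $1/2$. Then $f_+=\max\{f,0\}$ is infinitely differentiable too. For $0<\varepsilon\le1/4$, let $P^\varepsilon$ be the uniform distribution on the four curves

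$$
X_1=3,\qquad X_2=-3,\qquad X_3=3\varepsilon+f,\qquad X_4=-3\varepsilon-f-f_+ .
$$

**Proposition 1.** *Let $1\le|k|<\infty$. For all sufficiently small $\varepsilon>0$, the only maximizer of $FD_2^k(\cdot;P^\varepsilon)$, up to null sets, is the step function $\varepsilon\,\mathbb I_{(1/2,1]}$. The supremum of the depth over continuous functions is not attained.*

Thus the deepest function need not belong to the linear span of the data, or to any class of smooth functions that contains them.

The weak topology of $L^2([0,1])$ does not help either. Let $P$ be concentrated at the zero function, and let $x_n$ alternate between $0$ and $1$ on $2n$ intervals of equal length. All $x_n$ have the same positive depth, while their weak limit, the constant $1/2$, has depth zero. The same constant is the midpoint of $x_1$ and $1-x_1$, so the depth is not quasi-concave either.

## 3. Deepest functions

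Write $T=[0,1]$ and $L^2=L^2(T)$, with norm $\|\cdot\|$. Lebesgue measure on any power of $T$ is denoted by $\lambda$. Let $\mathcal P(L^2)$ be the set of Borel probability measures on $L^2$. A random function $X\sim P\in\mathcal P(L^2)$ is taken to be jointly measurable. By Lebesgue's differentiation theorem, one Borel version of the map $(x,t)\mapsto x(t)$ serves for all $P$. For a distribution $Q$ on $\mathbb R^d$, the halfspace depth is

$$
D(a;Q)=\inf\{Q(H): H\text{ is a closed halfspace containing }a\}.
$$

Throughout, $J\ge1$ and $1\le|k|<\infty$ are fixed. The function

$$
\psi(d)=\frac{(1+2d)^k-1}{3^k-1}
$$

is an increasing homeomorphism of $[0,1]$, and (1.1) can be written as

$$
\psi\big(FD_J^k(x;P)\big)=\int_{T^J}\psi\big(D(x(\mathbf t);P_{\mathbf t})\big)\,d\mathbf t. \tag{3.1}
$$

**Definition 1.** The maximal depth of $P\in\mathcal P(L^2)$ and the set of its deepest functions are

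$$
d^*(P)=\sup_{x\in L^2}FD_J^k(x;P),\qquad \mathcal M(P)=\{x\in L^2:FD_J^k(x;P)=d^*(P)\}.
$$

### 3.1. Existence

**Theorem 1.** *For every $P\in\mathcal P(L^2)$, $J\ge1$ and $1\le|k|<\infty$, we have $d^*(P)>0$ and $\mathcal M(P)\neq\emptyset$.*

The theorem applies in particular to empirical measures, so every sample has a deepest function.

An integrated depth hardly changes when $x$ is modified on a short interval. It is therefore conceivable that a deepest function takes extreme values on a small set. The next result excludes this. For $0<d\le1$, put

$$
\beta(d)=\psi^{-1}\Big(2^{1-2J}\,\psi(d)^{J-1}\,\psi\big(\tfrac12\psi^{-1}(\psi(d)/2)\big)\Big).
$$

This function is positive and increasing. For $k=1$ it equals $d^J/2^{2J+1}$.

**Theorem 2.** *In the setting of Theorem 1, let $\beta=\beta(d^*(P))$. Every $x\in\mathcal M(P)$ satisfies*

$$
D(x(s);P_s)\ge\beta\qquad\text{for almost every } s\in T. \tag{3.2}
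$$

*Moreover, if a function $x$ satisfies (3.2) for some $\beta>0$, and $\mathbb P(\|X\|>R)\le\beta/2$, then*

$$
x(s)^2\le\frac2\beta\,\mathbb E\big[X(s)^2\,\mathbb I[\|X\|\le R]\big]\qquad\text{for almost every } s\in T. \tag{3.3}
$$

The right-hand side of (3.3) has integral at most $2R^2/\beta$. Hence all deepest functions share a square integrable envelope, whatever the tails of $P$.

### 3.2. Stability and consistency

Consistency of maximizers is usually deduced from uniform convergence of the criterion and a separation condition, which says that near-maximizers are close to maximizers. For $FD_J^k$, such a condition holds automatically.

**Theorem 3.** *In the setting of Theorem 1, let $x_n\in L^2$ satisfy $FD_J^k(x_n;P)\to d^*(P)$. Then there are $y_n\in\mathcal M(P)$ such that $x_n-y_n\to0$ in Lebesgue measure. If the functions $x_n^2$ are uniformly integrable, then also $\|x_n-y_n\|\to0$.*

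Let $P_n$ be the empirical measure of a random sample of size $n$ from $P$. For $P,Q\in\mathcal P(L^2)$, write

$$
e(Q,P)=\sup_{x\in\mathcal M(Q)}\ \inf_{y\in\mathcal M(P)}\|x-y\| .
$$

**Theorem 4.** *For every $P\in\mathcal P(L^2)$, $J\ge1$ and $1\le|k|<\infty$, the following hold.*

1. *With probability one, $e(P_n,P)\to0$. Also with probability one, every sequence $x_n\in L^2$ with $FD_J^k(x_n;P_n)-d^*(P_n)\to0$ approaches $\mathcal M(P)$ in measure, in the sense of Theorem 3.*
2. *If $Q_n\to P$ in total variation, then $e(Q_n,P)\to0$.*

If $P$ has a unique deepest function, then every choice of sample deepest functions converges to it almost surely in $L^2$. Part 2 shows that the maximal bias under a fraction $\varepsilon$ of arbitrary contamination tends to zero with $\varepsilon$. The distance $e$ has to be one-sided, because sample medians need not approximate every median even for real-valued data.

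## 4. A purification theorem for nonlocal functionals

Let $(K,\rho)$ be a compact metric space and $Z=T\times K$. Points of $Z$ are written $z=(t,a)$. For a Borel function $W:Z^J\to[0,1]$ and a Borel map $x:T\to K$, set

$$
F(x)=\int_{T^J}W\big((t_1,x(t_1)),\dots,(t_J,x(t_J))\big)\,d\mathbf t .
$$

Partition $T$ into intervals $I_1,\dots,I_N$ of length $1/N$. Let $\Delta_N(s,t)=N$ if $s$ and $t$ lie in the same interval, and $\Delta_N(s,t)=0$ otherwise. This is a probability density on $T^2$ with uniform marginals. We use two conditions.

**(W1)** $W$ is symmetric in $z_1,\dots,z_J$. For each $\mathbf t$, it is upper semicontinuous in $(a_1,\dots,a_J)$.

**(W2)** If $J\ge2$, then for each $\eta>0$ there is a Borel function $\omega_\eta:T^2\to[0,1]$ such that

$$
W(z_1,\dots,z_J)\le\omega_\eta(t_1,t_2)\ \text{ whenever }\rho(a_1,a_2)\ge\eta,
\qquad\text{and}\qquad
\lim_{N\to\infty}\int_{T^2}\omega_\eta\,\Delta_N\,d\lambda=0 .
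$$

Condition (W2) says that clearly different values at nearby times earn almost nothing. It does not require that equal values earn anything.

Oscillating sequences are described by Young measures (Valadier [20]). Let $\mathcal Y$ be the set of Borel probability measures $\nu$ on $Z$ with first marginal $\lambda$, and write $\nu(dt,da)=\nu_t(da)\,dt$. A map $x$ is identified with the element of $\mathcal Y$ for which $\nu_t$ is the point mass at $x(t)$. We extend $F$ to $\mathcal Y$ by $F(\nu)=\int W\,d\nu^{\otimes J}$.

**Theorem 5.** *Assume* (W1) *and* (W2)*, and let $M$ be the supremum of $F$ over Borel maps $T\to K$.*

1. *The maximum of $F$ over $\mathcal Y$ is attained and equals $M$. If $\nu$ attains it, then $F(y)=M$ for every Borel map $y$ such that $y(t)\in\operatorname{supp}\nu_t$ for almost every $t$.*
2. *Some Borel map attains $M$. If Borel maps $x_n$ satisfy $F(x_n)\to M$, then there are Borel maps $y_n$ with $F(y_n)=M$ and $\int_T\rho(x_n(t),y_n(t))\,dt\to0$.*

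Condition (W2) cannot be dropped. Take $K=\{-1,1\}$, $J=2$ and $W=(1-a_1a_2\min\{t_1,t_2\})/2$. Then

$$
F(x)=\frac12-\frac12\int_0^1\Big(\int_u^1x(t)\,dt\Big)^2du .
$$

As in the classical example of Bolza, the supremum $1/2$ is not attained.

The idea of the proof is easiest to see for $J=2$. At an optimal Young measure, the second variation is a negative semidefinite kernel. By (W2), this kernel is non-negative on the diagonal in an averaged sense, so it vanishes. Testing a second variation against localized or rapidly oscillating perturbations is a known way to obtain bang-bang properties in optimal control; see Mazari, Nadin and Privat [13].

In our setting there is no strict inequality on the diagonal, and for larger $J$ the first non-zero variation could have any even order. We handle all orders at once by perturbing with Gaussian white noise. The conclusion is that $F$ is constant on all bounded reweightings of an optimal $\nu$ within $\mathcal Y$.

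## 5. Discussion and future prospects

In this paper, we showed that the moment integrated depths with $1\le|k|<\infty$ define a functional median at every order, and that this median can always be estimated consistently. We close with three remarks.

*Weights and other depths.* The weighted depth of Nagy et al. [17, Section 5] is an increasing function of $\int w(\mathbf t)\psi(D(x(\mathbf t);P_{\mathbf t}))\,d\mathbf t$. If $w\geq 0$ is bounded and Borel, it can be symmetrized and rescaled, and Theorem 5 applies. It also applies when $D$ is replaced by the simplicial depth, which is upper semicontinuous and at most $(J+1)D$. In both cases one obtains a deepest Borel function. We make no claim about its integrability.

*The infimal depth.* For $k=-\infty$, existence is much simpler. The upper level sets at positive levels are convex and closed in $L^2$, and they are bounded by (3.3). They are therefore weakly compact, and the supremum is attained. It is the loss of convexity at finite $k$ that makes Theorem 5 necessary.

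*Open problems.* Our results give no criterion for uniqueness, no rate of convergence and no algorithm. In view of Proposition 1, it would also be interesting to know whether finitely many smooth curves always have a deepest function of bounded variation.

## Appendix

This appendix contains the proofs. The proof of Theorem 5, in Section A.4, does not depend on the others.

We use two facts about measurability. Projections of Borel sets are Lebesgue measurable, and a Borel set with non-empty sections admits a Lebesgue measurable selection (Kechris [7], Theorems 18.1 and 21.10). Selections are made Borel by changing them on a null set.

We also use some elementary properties of $D$. Its upper level sets are convex, and deleting a coordinate does not decrease it. Further, $D(a;Q)$ is the infimum of $Q(H)$ over the *open* halfspaces $H\ni a$ with rational coefficients. Indeed, each such $H$ contains a closed halfspace containing $a$. Conversely, for a closed halfspace $H\ni a$ there are rational open halfspaces $H_n\ni a$ with $\limsup_n\mathbb I_{H_n}\le\mathbb I_H$. It follows that $(\mathbf t,a)\mapsto D(a;P_{\mathbf t})$ is Borel, and upper semicontinuous in $a$. Finally, the obvious choices of halfspaces give

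$$
D(a;P_{\mathbf t})\le\mathbb P\big(|X(\mathbf t)|\ge|a|\big),\qquad
D(a;P_{\mathbf t})\le\mathbb P\big(|X(t_1)-X(t_2)|\ge|a_1-a_2|\big), \tag{A.1}
$$

the second for $J\ge2$.

### A.1. Proof of Proposition 1

For $s<t$, let $v_i=(X_i(s),X_i(t))$. The points $v_1,v_2$ lie on the diagonal of $\mathbb R^2$. The point $v_3$ lies strictly above it and $v_4$ strictly below it. Since $|X_3|,|X_4|<3$, the four points form a convex quadrilateral whose diagonals cross at a point $(c,c)$. The halfspace depth is $1/2$ at $(c,c)$, is $1/4$ elsewhere in the quadrilateral, and is zero outside.

With $d_3=X_3(t)-X_3(s)$ and $d_4=X_4(s)-X_4(t)$, we have $c=(d_4X_3(s)+d_3X_4(s))/(d_3+d_4)$. This gives

$$
c(s,t)=\begin{cases}0,& s<t<1/2,\\[2pt] \varepsilon,& 1/2<s<t,\\[2pt] \dfrac{(3\varepsilon+f(s))f(t)}{3f(t)-2f(s)},& s<1/2<t.\end{cases}
$$

Call a pair of times *mixed* if they lie on opposite sides of $1/2$. For every $s<1/2$ with at most one exception, $c(s,\cdot)$ is injective on $(1/2,1]$. By Fubini's theorem, any Borel function $x$ has depth at most $1/4$ at almost every mixed pair.

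Let $x^*=\varepsilon\mathbb I_{(1/2,1]}$. It has depth $1/2$ at almost every non-mixed pair. For $s<1/2<t$ with $d_3\ge2\varepsilon$, put $\mu=\varepsilon/d_3\le1/2$ and $b=-\mu X_3(s)/(1-\mu)\in[-3,3]$. Then $(0,\varepsilon)=\mu v_3+(1-\mu)(b,b)$ lies in the quadrilateral. Hence $x^*$ has depth at least $1/4$ at each mixed pair, unless both times belong to $E_\varepsilon=\{|f|<2\varepsilon\}$.

Now take any $x$ and let $A=\{x\ne x^*\}$. The non-mixed ordered pairs with a time in $A$ have measure at least $\lambda(A)/2$, and at almost all of them $x$ has depth at most $1/4$. Up to a null set, $x$ can be deeper than $x^*$ only at mixed pairs in $E_\varepsilon^2$ with a time in $A$. These have measure at most $2\lambda(A)\lambda(E_\varepsilon)$. By (3.1),

$$
\psi\big(FD_2^k(x^*;P^\varepsilon)\big)-\psi\big(FD_2^k(x;P^\varepsilon)\big)\ge\lambda(A)\Big[\frac{\psi(1/2)-\psi(1/4)}2-2\psi(1/4)\lambda(E_\varepsilon)\Big].
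$$

The bracket is positive for small $\varepsilon$, because $\lambda(E_\varepsilon)\to0$. Thus $x^*$ is the unique maximizer. Continuous functions that agree with $x^*$ outside shrinking neighborhoods of $1/2$ have depths tending to that of $x^*$. This proves the last claim.

### A.2. Proof of Theorems 1 and 2

#### Step 1: Existence among extended-valued functions

Let $K=[-\infty,\infty]$ and $\rho(a,b)=|\arctan a-\arctan b|$. Set $D(a;P_{\mathbf t})=0$ if a coordinate of $a$ is infinite, and let $W=\psi(D(a;P_{\mathbf t}))$. By the first bound in (A.1), this extension remains upper semicontinuous in $a$. So (W1) holds.

By the second bound in (A.1), and since $\rho(a,b)\le|a-b|$, the inequality in (W2) holds with

$$
\omega_\eta(s,t)=\psi\big(\mathbb P(|X(s)-X(t)|\ge\eta)\big).
$$

For $x\in L^2$, let $x_N$ be obtained by averaging $x$ over each interval $I_i$. Then

$$
\int_{T^2}|x(s)-x(t)|^2\Delta_N(s,t)\,ds\,dt=2\|x-x_N\|^2\to0 .
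$$

Apply this to each path of $X$. Markov's inequality, Fubini's theorem and dominated convergence give

$$
\int_{T^2}\mathbb P(|X(s)-X(t)|\ge\eta)\,\Delta_N(s,t)\,ds\,dt\to0 .
$$

Since $\psi$ is bounded and continuous with $\psi(0)=0$, condition (W2) follows. By Theorem 5, the right-hand side $F(x)$ of (3.1) attains its supremum $M$ over Borel maps $x:T\to K$.

#### Step 2: The maximum is positive

Let $V=1/(1+\|X\|)$ and $x_0(s)=\mathbb E[VX(s)]/\mathbb EV$. This is well defined for almost every $s$, because $V\|X\|\le1$. For almost every $\mathbf t$, the vector $Y=X(\mathbf t)-x_0(\mathbf t)$ satisfies $\mathbb E[VY]=0$.

If $Y=0$ almost surely, then $x_0(\mathbf t)$ has depth one. Otherwise, let $\Lambda$ be the linear span of the support of $Y$. For each unit vector $u\in\Lambda$, we have $\mathbb P(u^\top Y>0)>0$. This probability is lower semicontinuous in $u$, so its minimum over the unit sphere of $\Lambda$ is positive. That minimum is a lower bound for $D(x_0(\mathbf t);P_{\mathbf t})$. Therefore $M\ge F(x_0)>0$.

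#### Step 3: Adding one coordinate

The next lemma is a halfspace version of the lifting argument of Mulzer and Werner [14].

**Lemma 1.** *Let $Q$ be a distribution on $\mathbb R\times\mathbb R^J$ with marginal $Q'$ on $\mathbb R^J$. If $D(b;Q')\ge\alpha>0$, then $D((a,b);Q)\ge\alpha/2$ for some $a\in\mathbb R$.*

*Proof.* Let $\mathcal H$ be the family of closed halfspaces $H$ with $Q(H)>1-\alpha/2$. For $H,H'\in\mathcal H$, the projection of $H\cap H'$ to $\mathbb R^J$ is a closed convex polyhedron of $Q'$-measure greater than $1-\alpha$. It contains $b$, since otherwise a separating halfspace would give $D(b;Q')<\alpha$.

Thus the closed intervals $\{a:(a,b)\in H\}$, $H\in\mathcal H$, intersect pairwise. They include $(-\infty,R]$ and $[-R,\infty)$ for large $R$. By Helly's theorem on the line and compactness, they have a common point $a$. If $D((a,b);Q)<\alpha/2$, then some open halfspace containing $(a,b)$ has measure less than $\alpha/2$. Its complement belongs to $\mathcal H$, a contradiction. □

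#### Step 4: A good value exists at every time

Let $x:T\to K$ satisfy $F(x)=M$. Define

$$
B(s,a)=\int_{T^{J-1}}\psi\big(D((a,x(\mathbf u));P_{(s,\mathbf u)})\big)\,d\mathbf u ,
$$

with $B(s,a)=\psi(D(a;P_s))$ for $J=1$. Put

$$
\alpha=\psi^{-1}(M/2),\qquad \kappa=2^{1-2J}M^{J-1}\psi(\alpha/2).
$$

We claim that for every $s\in T$ there is $a\in\mathbb R$ with $B(s,a)\ge\kappa$. For $J=1$, a median of $P_s$ will do. Let $J\ge2$ and fix $s$.

The set $G=\{\mathbf t\in T^J:D(x(\mathbf t);P_{\mathbf t})\ge\alpha\}$ has measure $\theta\ge M/2$, because $M\le M/2+\theta$. For $\mathbf u\in T^{J-1}$, consider the possibly empty interval

$$
A(\mathbf u)=\{a\in\mathbb R:D((a,x(\mathbf u));P_{(s,\mathbf u)})\ge\alpha/2\}.
$$

By Lemma 1, after removing a null set from $G$, there is a Borel function $h:G\to\mathbb R$ with

$$
D\big((h(\mathbf t),x(\mathbf t));P_{(s,\mathbf t)}\big)\ge\alpha/2 .
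$$

Let $\pi_j$ denote deletion of the $j$th coordinate. Then $h(\mathbf t)\in A(\pi_j\mathbf t)$ for all $\mathbf t\in G$ and all $j$.

Let $L=\lceil2^J\theta^{1-J}\rceil$. Split $G$ into Borel sets $G_1,\dots,G_L$ of measure $\theta/L$ according to the values of $h$, dividing level sets of $h$ where necessary. This gives numbers $b_1\le\dots\le b_{L-1}$ such that $h\le b_i$ on $G_i$ and $h\ge b_i$ on $G_{i+1}\cup\dots\cup G_L$.

If $\mathbf u\in\pi_jG_i\cap\pi_jG_{i'}$ with $i<i'$, then the interval $A(\mathbf u)$ contains $b_i$. Consequently, for each $j$,

$$
\sum_{i=1}^L\mathbb I[\mathbf u\in\pi_jG_i]\le1+\sum_{i=1}^{L-1}\mathbb I[b_i\in A(\mathbf u)]. \tag{A.2}
$$

The inequality of Loomis and Whitney [10] states that $\lambda(G_i)^{J-1}\le\prod_{j=1}^J\lambda(\pi_jG_i)$. Together with the inequality between arithmetic and geometric means, it yields

$$
\frac1J\sum_{j=1}^J\sum_{i=1}^L\lambda(\pi_jG_i)\ge L(\theta/L)^{(J-1)/J}=(L\theta^{J-1})^{1/J}\ge2 .
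$$

Integrate (A.2) over $\mathbf u$ and average over $j$. It follows that for some $i$,

$$
\lambda\{\mathbf u:b_i\in A(\mathbf u)\}\ge\frac1{L-1}\ge2^{-J}\theta^{J-1}\ge2^{1-2J}M^{J-1}.
$$

Hence $B(s,b_i)\ge\kappa$, as claimed.

#### Step 5: Conclusion

Select a Borel function $y$ with $B(s,y(s))\ge\kappa$ for almost every $s$. For a Borel set $E\subset T$, let $x_E$ equal $y$ on $E$ and $x$ elsewhere. The tuples with two or more coordinates in $E$ have measure $O(\lambda(E)^2)$. By symmetry,

$$
0\ge F(x_E)-F(x)=J\int_E\big(B(s,y(s))-B(s,x(s))\big)\,ds+O(\lambda(E)^2),
$$

where the implied constant depends only on $J$. If $B(s,x(s))\le\kappa-\varepsilon$ on a set of positive measure for some $\varepsilon>0$, then small subsets $E$ of that set contradict this inequality. So for almost every $s$,

$$
\psi(D(x(s);P_s))\ge B(s,x(s))\ge\kappa .
$$

In particular, $x$ is finite almost everywhere and satisfies (3.2) with $\beta=\psi^{-1}(\kappa)$.

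Now let $x$ be any function satisfying (3.2), and let $\mathbb P(\|X\|>R)\le\beta/2$. By (A.1), for almost every $s$,

$$
\mathbb P\big(|X(s)|\ge|x(s)|,\ \|X\|\le R\big)\ge\beta/2 .
$$

This gives (3.3), and hence $x\in L^2$.

We have shown that every maximizer of $F$ among Borel maps $T\to K$ belongs to $L^2$. Therefore $M=\psi(d^*(P))$, the set of these maximizers is $\mathcal M(P)$, and $\psi^{-1}(\kappa)=\beta(d^*(P))$. Both theorems follow.

### A.3. Proof of Theorems 3 and 4

#### Stability

By Theorem 5 and Section A.2, there are $y_n\in\mathcal M(P)$ with $\arctan x_n-\arctan y_n\to0$ in measure. By (3.3), all $y_n$ are dominated by one function in $L^2$. Hence $x_n-y_n\to0$ in measure. If the $x_n^2$ are uniformly integrable, then so are the $(x_n-y_n)^2$, and Vitali's theorem gives $\|x_n-y_n\|\to0$. This proves Theorem 3.

#### Universal consistency

Put $\beta_0=\beta(d^*(P)/2)$ and choose $R$ with $\mathbb P(\|X\|>R)<\beta_0/2$. Let $X_1,X_2,\dots$ be the sample. With probability one, the following three statements hold.

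(a) $\sup_{x\in L^2}|FD_J^k(x;P_n)-FD_J^k(x;P)|\to0$.

(b) $P_n(\{x:\|x\|>R\})\le\beta_0/2$ for all large $n$.

(c) The functions $\Gamma_n=n^{-1}\sum_{i=1}^nX_i^2\,\mathbb I[\|X_i\|\le R]$ converge in $L^1(T)$.

Statement (a) is Theorem 1 of Nagy et al. [17], and (b) is the strong law of large numbers. Statement (c) is the strong law in a separable Banach space (Ledoux and Talagrand [9], Corollary 7.10), applied to summands of norm at most $R^2$.

Fix an outcome for which (a)–(c) hold. By (a), $d^*(P_n)\to d^*(P)$. Also by (a), any sequence with $FD_J^k(x_n;P_n)-d^*(P_n)\to0$ satisfies $FD_J^k(x_n;P)\to d^*(P)$. Theorem 3 gives the statement about convergence in measure.

Next let $x_n\in\mathcal M(P_n)$ be arbitrary. For large $n$ we have $\beta(d^*(P_n))\ge\beta_0$. Theorem 2 applied to $P_n$, together with (b), gives $x_n^2\le2\Gamma_n/\beta_0$ almost everywhere. By (c), the $x_n^2$ are uniformly integrable. Theorem 3 shows that the $L^2$-distance from $x_n$ to $\mathcal M(P)$ tends to zero. Since the $x_n$ were arbitrary, $e(P_n,P)\to0$.

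#### Convergence in total variation

Let $\varepsilon_n=\sup_A|Q_n(A)-P(A)|\to0$. All marginal depths under $Q_n$ and $P$ differ by at most $\varepsilon_n$. By (3.1) and the uniform continuity of $\psi$ and $\psi^{-1}$, statement (a) holds with $Q_n$ in place of $P_n$.

Hence any $x_n\in\mathcal M(Q_n)$ satisfy $FD_J^k(x_n;P)\to d^*(P)$. By Theorem 2, for large $n$ they also satisfy $D(x_n(s);P_s)\ge\beta_0-\varepsilon_n\ge\beta_0/2$ almost everywhere. By (3.3), they then have a common square integrable envelope. Theorem 3 completes the proof.

### A.4. Proof of Theorem 5

The proof has five parts. Part I is the standard relaxation. Parts II–IV show that all variations of $F$ at an optimal Young measure vanish. Part V returns to ordinary functions.

#### Part I: Relaxation

The set $\mathcal Y$ is compact in the topology of weak convergence. We recall a standard fact (Valadier [20]). Suppose that probability measures $\mu_n$ on $T^r\times K^r$ have first marginal $\lambda$ and converge weakly to $\mu$. If $f$ is bounded, Borel, and upper semicontinuous in its $K^r$-argument, then

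$$
\limsup_{n\to\infty}\int f\,d\mu_n\le\int f\,d\mu. \tag{A.3}
$$

To see this, write $f$ as the decreasing limit of the functions

$$
f_m(\mathbf t,a)=\sup_{b\in K^r}\Big\{f(\mathbf t,b)-m\sum_{j}\rho(a_j,b_j)\Big\}.
$$

Each map $\mathbf t\mapsto f_m(\mathbf t,\cdot)$ belongs to $L^1(T^r;C(K^r))$, and so can be approximated in that space by continuous maps. Thus $\int f_m\,d\mu_n\to\int f_m\,d\mu$, and (A.3) follows on letting $m\to\infty$.

Applying (A.3) to product measures shows that $F$ is upper semicontinuous on $\mathcal Y$. It therefore attains its maximum there.

For $\nu\in\mathcal Y$, there is a Borel map $q:T\times[0,1]\to K$ such that $q(t,U)$ has law $\nu_t$ when $U$ is uniform (Kallenberg [6], Lemma 3.22). Let $U_1,\dots,U_N$ be independent uniform variables, and put $x(t)=q(t,U_i)$ for $t\in I_i$. If $t_1,\dots,t_J$ lie in distinct intervals, then $x(\mathbf t)$ has law $\nu_{t_1}\otimes\dots\otimes\nu_{t_J}$. Hence

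$$
F(\nu)\le\mathbb EF(x)+\binom J2\frac1N\le M+\binom J2\frac1N .
$$

Letting $N\to\infty$ gives $\max_{\mathcal Y}F=M$.

#### Part II: The first non-zero variation

Fix $\nu\in\mathcal Y$ with $F(\nu)=M$. Let $\mathcal V$ be the vector space of bounded Borel functions $g:Z\to\mathbb R$ such that $\int g(t,a)\,\nu_t(da)=0$ for almost every $t$. This space is closed under multiplication by bounded Borel functions of $t$.

If $g\in\mathcal V$ and $g\ge-1$, then $(1+g)\nu\in\mathcal Y$. By the symmetry of $W$,

$$
F((1+g)\nu)=M+\sum_{r=1}^J\binom Jrp_r(g),\qquad
p_r(g)=\int W(z_1,\dots,z_J)\prod_{j=1}^rg(z_j)\,d\nu^{\otimes J}. \tag{A.4}
$$

We claim that

$$
p_r(g)=0\qquad\text{for all }g\in\mathcal V\text{ and }r=1,\dots,J. \tag{A.5}
$$

Suppose not, and let $r$ be the smallest index for which $p_r$ does not vanish identically on $\mathcal V$. Replace $g$ by $\varepsilon g$ in (A.4) and let $\varepsilon\downarrow0$. Since $\nu$ is a maximizer,

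$$
p_r\le0\quad\text{on }\mathcal V. \tag{A.6}
$$

As $p_r(-g)=(-1)^rp_r(g)$, the index $r$ is even, say $r=2m$. In particular $J\ge2$. Fix $g\in\mathcal V$ with $|g|\le1$ and $p_r(g)<0$.

Let $\gamma_1,\dots,\gamma_N$ be independent standard Gaussian variables, and define

$$
\phi_N(t)=\sqrt N\,\gamma_i\qquad\text{for }t\in I_i .
$$

Then $\phi_Ng\in\mathcal V$ for every realization, and $\mathbb E[\phi_N(s)\phi_N(t)]=\Delta_N(s,t)$. We bound $\mathbb Ep_r(\phi_Ng)$ from both sides.

#### Part III: A negative upper bound

The variable $\gamma=N^{-1/2}\sum_i\gamma_i$ is standard Gaussian. It has covariance one with each $\phi_N(t)$, so it is independent of the process $\phi_N-\gamma$. Consider

$$
\Pi_N(u)=-\mathbb E\,p_r\big((u+\phi_N-\gamma)g\big),\qquad u\in\mathbb R .
$$

This is a polynomial of degree $r$ with leading coefficient $|p_r(g)|$. It is non-negative by (A.6).

The map $\Pi\mapsto\mathbb E|\Pi(\gamma)|$ is a norm on the finite-dimensional space of polynomials of degree at most $r$. It therefore dominates $c_r$ times the modulus of the coefficient of $u^r$, where $c_r>0$ depends only on $r$. By independence,

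$$
\mathbb E\,p_r(\phi_Ng)=-\mathbb E\,\Pi_N(\gamma)\le-c_r|p_r(g)|<0\qquad\text{for every }N. \tag{A.7}
$$

#### Part IV: An asymptotically non-negative lower bound

By the Isserlis–Wick formula, $\mathbb E\prod_{j=1}^r\phi_N(t_j)$ is the sum, over all pairings of $\{1,\dots,r\}$, of the products of $\Delta_N$ over the pairs. Since $W$ is symmetric, all $(r-1)!!$ pairings contribute equally to $\mathbb Ep_r(\phi_Ng)$.

Let $\mu_N(dz,dz')=\Delta_N(t,t')\,\nu(dz)\,\nu(dz')$. This is a probability measure on $Z^2$. Both of its marginals equal $\nu$, and under it $(t,t')$ has density $\Delta_N$. We obtain

$$
\mathbb E\,p_r(\phi_Ng)=(r-1)!!\int\Phi\;d\big(\mu_N^{\otimes m}\otimes\nu^{\otimes(J-r)}\big),
\qquad
\Phi=W\prod_{l=1}^m g(z_{2l-1})\,g(z_{2l}). \tag{A.8}
$$

Fix $0<\varepsilon<1$. By Lusin's theorem, there is a compact set $C\subset Z$ with $\nu(C)\ge1-\varepsilon$ on which $g$ is continuous. Choose $\eta>0$ such that $|g(z)-g(z')|\le\varepsilon$ whenever $z,z'\in C$, $|t-t'|\le\eta$ and $\rho(a,a')<\eta$. For such points, $g(z)g(z')\ge-\varepsilon$.

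Let $N\ge1/\eta$, so that $|t_{2l-1}-t_{2l}|\le\eta$ for all $l$, almost everywhere with respect to the measure in (A.8). There are three cases.

- If one of $z_1,\dots,z_r$ lies outside $C$, then $\Phi\ge-1$. This event has measure at most $r\varepsilon$.
- If $\rho(a_{2l-1},a_{2l})\ge\eta$ for some $l$, then $\Phi\ge-\omega_\eta(t_{2l-1},t_{2l})$ by (W2) and symmetry.
- Otherwise, each product $g(z_{2l-1})g(z_{2l})$ lies in $[-\varepsilon,1]$. Since $0\le W\le1$, we have $\Phi\ge-\varepsilon$.

The integral in (A.8) is therefore at least

$$
-(r+1)\varepsilon-m\int_{T^2}\omega_\eta\,\Delta_N\,d\lambda .
$$

Let $N\to\infty$ and then $\varepsilon\to0$. By (W2), $\liminf_N\mathbb Ep_r(\phi_Ng)\ge0$. This contradicts (A.7) and proves (A.5).

#### Part V: Selections from the support

Write $S_t=\operatorname{supp}\nu_t$, and let $U(a,\varepsilon)$ be the open ball in $K$ with center $a$ and radius $\varepsilon$. The function

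$$
\sigma(t,a)=\rho(a,S_t)=\inf\{\varepsilon>0:\nu_t(U(a,\varepsilon))>0\}
$$

is Borel in $t$ and Lipschitz in $a$, hence jointly Borel.

Let $y$ be a Borel map with $y(t)\in S_t$ for almost every $t$. For $n\ge1$, the function $b_n(t)=\nu_t(U(y(t),1/n))$ is positive almost everywhere. Choose $\tau_n>0$ with $\lambda\{b_n<\tau_n\}\le1/n$, and put

$$
g_n(t,a)=\begin{cases}\mathbb I[a\in U(y(t),1/n)]/b_n(t)-1,& b_n(t)\ge\tau_n,\\ 0,&\text{otherwise.}\end{cases}
$$

Then $g_n\in\mathcal V$ and $g_n\ge-1$. By (A.4) and (A.5), $F((1+g_n)\nu)=M$. Outside a set of times of measure at most $1/n$, the measure $(1+g_n)\nu$ is concentrated within distance $1/n$ of $y(t)$. It therefore converges weakly to the Young measure of $y$. Upper semicontinuity gives $F(y)\ge M$, so $F(y)=M$. This proves assertion 1. Such selections $y$ exist, so $M$ is attained by a Borel map.

Finally, let $F(x_n)\to M$. Every subsequence has a further subsequence that converges in $\mathcal Y$ to some $\nu$, and $F(\nu)=M$ by upper semicontinuity. Along this subsequence, select a Borel map $y_n$ such that $y_n(t)$ is a point of $S_t$ nearest to $x_n(t)$, for almost every $t$. By assertion 1, $F(y_n)=M$. By (A.3),

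$$
\limsup_{n}\int_T\rho(x_n(t),y_n(t))\,dt=\limsup_n\int_T\sigma(t,x_n(t))\,dt\le\int\sigma\,d\nu=0 .
$$

Thus the distance from $x_n$ to the set of maximizers tends to zero along the whole sequence. This proves assertion 2. □
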